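\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\dmax}{d_{\textup{max}}}
\newcommand{\dmin}{d_{\textup{min}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the maximal error bound\\ for broadcast gossip on balanced graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network averages its data by broadcast gossip, the average of the states drifts away from its initial value. Fagnani and Frasca bounded the mean square of the largest drift, over all times, on symmetric graphs. We derive their theorem from a single three-line computation on a potential which includes the running maximum and minimum of the average. The proof needs no convergence rate, matrix inequality or martingale maximal inequality. It holds on every balanced graph and controls the whole range covered by the average. A separate argument shows that, for a fixed mixing parameter, the order of our bound is exact on connected regular undirected graphs.
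\end{abstract}

\section{Introduction}
Broadcasting is a cheap way for the nodes of a network to approach a common value. In the Broadcast Gossip Algorithm (BGA), a random node announces its state, and each node that hears it moves a fraction $q\in(0,1)$ of the way towards that state. The sender does not move, so every broadcast may shift the average that the network is trying to compute.

Fagnani and Frasca~\cite[Theorem~3.4]{FF} estimated the combined effect of these shifts. On a symmetric graph with $N$ nodes, maximum degree $\dmax$ and spectral gap $\lambda_1$, they proved that the average $\xave(t)$ of the states satisfies
\begin{equation}\label{eq:FF}
\Exp\Big[\sup_{t\ge0}|\xave(t)-\xave(0)|^2\Big]\le C'\,\frac{q}{1-q}\,\frac{\dmax^2}{N\lambda_1},
\end{equation}
where $C'$ depends on the initial condition. Our purpose is to prove this inequality from first principles, as briefly as possible.

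\subsection{Contribution}
We exhibit a potential with two properties. First, it dominates the largest error made so far. Second, its increment under a broadcast is at most a sum of differences $f_v-f_u$ over the edges used. On a balanced graph, and in particular on a symmetric one, these differences cancel when we average over the sender. Hence the expected potential cannot grow.

This gives~\eqref{eq:FF} with $C'=8\sigma^2$, where $\sigma^2$ is the sample variance of the initial states. The only tools are the Cauchy--Schwarz inequality, monotone convergence and the elementary bound $\lambda_1\le2\dmax$. The complete proof consists of Lemma~\ref{lem:step} and Theorem~\ref{th:main}. Section~\ref{sec:tight} adds a lower bound for connected undirected graphs, which that proof does not use.

\subsection{Related works}
The BGA was analyzed in~\cite{FZ,AYSS}, and its error on Abelian Cayley graphs in~\cite{FFCayley}. The original proof of~\eqref{eq:FF} shows that the average is a martingale and bounds its increments by the disagreement among the nodes. It then sums these bounds by means of a convergence rate from~\cite{FFCayley}, and applies Doob's $L^2$ maximal inequality.

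The closest work, and the simplest earlier route to~\eqref{eq:FF} that we know, is that of Frasca and Hendrickx~\cite{FH}, who treat a general class of algorithms. Their Theorem~1 shows that the form $(\sum_u x_u)^2+\gamma\sum_u x_u^2$, a formulation they credit to G.~Como, is nonincreasing in expectation under a matrix inequality. Their Lemmas~2 and~3, Theorem~4 and Example~2 verify that inequality for the BGA on balanced graphs, with $\gamma=q\dmax/(1-q)$. The outcome is a mean square error of at most $\gamma\sigma^2/(N+\gamma)$ at each \emph{fixed} time. To bring the supremum inside the expectation, one then invokes the martingale property and Doob's inequality.

The order $\dmax/N$, the constant $\gamma$, and the idea of paying for the error with the decrease of $\sum_u x_u^2$ all belong to~\cite{FH}. Our other ingredient, the sum of the squared distances of a process from its running maximum and minimum, appears for Brownian motion in the work of Dubins, Gilat and Meilijson~\cite[Section~2.2]{DGM}. Proving maximal inequalities along individual trajectories is also an established technique: see~\cite{ABPST} and its references.

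What we add is that the two ingredients fit into one potential, whose monotonicity follows from one cancellation. The drift of the average, its variance and the dissipation no longer have to be computed separately. The maximal inequality, which remains as a further step even if~\cite{FH} is specialized to the BGA, is replaced by the remark that $\max\{a,0\}^2\le a^2$.

\section{Problem statement}
Let $\G$ be a directed graph on a set $\V$ of $N$ nodes, with at least one edge between distinct nodes. We write $\neigh_v$ for the set of out-neighbors of $v$, that is, the nodes which hear $v$, and we set $\dmax=\max_v|\neigh_v|$. The graph is \emph{balanced} if each node has equal in-degree and out-degree. In that case, for all real numbers $(f_w)_{w\in\V}$,
\begin{equation}\label{eq:balance}
\sum_{v\in\V}\sum_{u\in\neigh_v}(f_v-f_u)=0,
\end{equation}
because each $f_w$ is added as often as it is subtracted. The graph is \emph{symmetric} if $u\in\neigh_v$ implies $v\in\neigh_u$. A symmetric graph is balanced, and its \emph{spectral gap} $\lambda_1$ is the least nonzero eigenvalue of its Laplacian, the degree matrix minus the adjacency matrix.

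Fix $q\in(0,1)$ and $x(0)\in\mathbb{R}^\V$. At each time $t=0,1,\dots$ a sender $v$ is drawn uniformly from $\V$, independently of the past, and
\[
x_u(t+1)=\begin{cases}x_u(t)+q\,\big(x_v(t)-x_u(t)\big)&\text{if }u\in\neigh_v,\\ x_u(t)&\text{otherwise.}\end{cases}
\]
We put
\[
\xave(t)=\frac1N\sum_{u\in\V}x_u(t),\qquad
\sigma^2=\frac1N\sum_{u\in\V}\big(x_u(0)-\xave(0)\big)^2 .
\]
The quantities to be estimated are the \emph{bias} and the \emph{range} of the average,
\[
\beta(t)=|\xave(t)-\xave(0)|^2,\qquad W=\sup_{t\ge0}\xave(t)-\inf_{t\ge0}\xave(t).
\]
Clearly $\beta(t)\le W^2$ for every $t$.

\section{Analysis}
\subsection{A potential that remembers the extremes}
Let $s(t)=\sum_u x_u(t)$, and let $M(t)$ and $m(t)$ be the largest and the smallest of $s(0),\dots,s(t)$. Define
\[
\Phi(t)=\big(M(t)-s(t)\big)^2+\big(s(t)-m(t)\big)^2+2\gamma\sum_{u\in\V}x_u(t)^2,
\qquad \gamma=\frac{q\,\dmax}{1-q}.
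\]
The weight $\gamma$ is chosen so that $q(\dmax+\gamma)=\gamma$.

\begin{lemma}\label{lem:step}
If $\G$ is balanced, then $\Exp[\Phi(t+1)]\le\Exp[\Phi(t)]$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix the senders before time $t$, omit the argument $t$, and put $c=2s-M-m$. A broadcast by $v$ adds $\delta_u=q(x_v-x_u)$ to the state of each $u\in\neigh_v$, and so adds $\Delta=\sum_{u\in\neigh_v}\delta_u$ to $s$. The new values of $M-s$ and $s-m$ are the positive parts of $M-s-\Delta$ and $s-m+\Delta$. Taking the positive part does not increase a square, and $\Delta^2\le\dmax\sum_{u\in\neigh_v}\delta_u^2$ by Cauchy--Schwarz. Therefore
\begin{align*}
\tfrac12\big(\Phi(t+1)-\Phi(t)\big)
&\le c\Delta+\Delta^2+\gamma\sum_{u\in\neigh_v}\delta_u(2x_u+\delta_u)\\
&\le\sum_{u\in\neigh_v}\delta_u\big(c+2\gamma x_u+(\dmax+\gamma)\delta_u\big)\\
&=q\sum_{u\in\neigh_v}(x_v-x_u)\big(c+\gamma(x_v+x_u)\big).
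\end{align*}
The last summand is $f_v-f_u$, where $f_w=cx_w+\gamma x_w^2$ does not depend on the sender. By~\eqref{eq:balance}, the last line averages to zero over $v$.
\end{proof}

\subsection{The maximal error}
\begin{theorem}\label{th:main}
If $\G$ is balanced, then
\begin{equation}\label{eq:main}
\Exp\Big[\sup_{t\ge0}\beta(t)\Big]\le\Exp[W^2]\le4\sigma^2\,\frac{q}{1-q}\,\frac{\dmax}{N}.
\end{equation}
In particular, if $\G$ is symmetric, then~\eqref{eq:FF} holds with $C'=8\sigma^2$.
\end{theorem}
\begin{proof}
Subtracting a constant from all states commutes with the algorithm, so we may assume $\xave(0)=0$. Then $\Phi(0)=2\gamma N\sigma^2$. Since $(a+b)^2\le2(a^2+b^2)$, Lemma~\ref{lem:step} gives
\[
\Exp\big[(M(t)-m(t))^2\big]\le2\,\Exp[\Phi(t)]\le4\gamma N\sigma^2 .
\]
As $t\to\infty$, the difference $M(t)-m(t)$ increases to $NW$, and~\eqref{eq:main} follows by monotone convergence. Finally, the absolute values in each row of the Laplacian sum to at most $2\dmax$. Hence $\lambda_1\le2\dmax$, that is, $\dmax\le2\dmax^2/\lambda_1$.
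\end{proof}

Nothing is lost in the constant. The argument of~\cite{FF} yields $C'=8C_R$, where $C_R$ is the prefactor in an exponential bound on the expected sample variance of $x(t)$. At $t=0$, that bound forces $C_R\ge\sigma^2$.

If the initial states lie in $[0,L]$, as in~\cite{FF}, then $\sigma^2\le L^2/4$. Thus $C'=2L^2$ serves for all symmetric graphs and all $q$, and~\eqref{eq:main} has the following consequence.

\begin{corollary}\label{cor:unbiased}
Fix $q\in(0,1)$ and $L>0$. Along any sequence of balanced graphs with $\dmax=o(N)$ and initial states in $[0,L]$, we have $\Exp[\sup_t\beta(t)]\to0$ as $N\to\infty$.
\end{corollary}

\begin{remark}
The slightly better denominator $N+\gamma$ of~\cite{FH} can be retained. Replace $2\gamma\sum_u x_u^2$ in $\Phi$ by $\gamma\sum_u[(x_u-M/N)^2+(x_u-m/N)^2]$. The new potential equals
\[
\Big(1+\frac\gamma N\Big)\big[(M-s)^2+(s-m)^2\big]+2\gamma\sum_{u\in\V}(x_u-\xave)^2,
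\]
so updating $M$ and $m$ after a broadcast still cannot increase it. With $M$ and $m$ held fixed, the computation of Lemma~\ref{lem:step} applies with $c-\gamma(M+m)/N$ in place of $c$. On balanced graphs we obtain $\Exp[W^2]\le4\gamma\sigma^2/(N+\gamma)$.
\end{remark}

\section{Examples}
Let $q$ be fixed and the initial states lie in $[0,L]$. The upper bounds below apply~\eqref{eq:main} to families considered in~\cite{FF}. Their fixed-time versions already follow from~\cite{FH}.
\begin{itemize}
\item {\bf Bounded degree.} On rings, on toroidal lattices of fixed dimension and on symmetric expanders of bounded degree, $\Exp[W^2]=O(1/N)$.
\item {\bf Hypercubes.} The degree is $\log_2N$, and $\Exp[W^2]=O((\log N)/N)$.
\item {\bf Complete graphs.} The bound does not vanish, and neither does the error: $\Exp[\beta(t)]$ tends to $\sigma^2q/(2-q)$ as $t\to\infty$~\cite[Example~4.3]{FFCayley}. So the degree condition cannot be dropped from Corollary~\ref{cor:unbiased}.
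\end{itemize}

\section{Tightness}\label{sec:tight}
The simulations in~\cite{FF} suggest that on nearly regular graphs the limiting bias has the order of the degree divided by $N$. We prove the lower half of this statement. For a different model, in which one node updates at a time, two-sided estimates on regular graphs are given in~\cite{BCG}.

We use one known fact~\cite[Corollary~3.2]{FZ}: on a connected symmetric graph, all the states converge almost surely to a common limit $x^*$. Write $\beta(\infty)=|x^*-\xave(0)|^2$.

\begin{proposition}\label{prop:lower}
If $\G$ is symmetric, connected and without loops, with minimum degree $\dmin$, then
\[
\Exp[\beta(\infty)]\ge\sigma^2\Big(\frac{q}{2-q}\Big)^2\,\frac{\dmin}{N}.
\]
\end{proposition}
\begin{proof}
Let $H(x)=\sum_{\{u,w\}}(x_u-x_w)^2$, summed over the undirected edges, and let $g_v=\sum_{u\in\neigh_v}(x_v-x_u)$. A broadcast by $v$ maps $x$ to $x+qz^v$, where $z^v_u=x_v-x_u$ for $u\in\neigh_v$ and $z^v_u=0$ otherwise. By symmetry of $\G$,
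\begin{gather*}
\nabla H(x)=2g,\qquad \sum_v g_v=0,\qquad x\cdot g=H(x),\\
\sum_u z^v_u=g_v,\qquad \sum_v z^v=-g,\qquad \sum_v\|z^v\|^2=2H(x).
\end{gather*}
Put $\kappa=q^2\dmin/(4(1-q))$ and $\Psi(x)=(\sum_u x_u)^2+\frac q2H(x)+\kappa\|x\|^2$. The identities above give
\begin{align*}
\sum_v\big(\Psi(x+qz^v)-\Psi(x)\big)
&=q^2\|g\|^2+\frac q2\Big(q^2\sum_vH(z^v)-2q\|g\|^2\Big)\\
&\qquad-2\kappa q(1-q)H(x)\\
&=\frac{q^3}2\Big(\sum_vH(z^v)-\dmin H(x)\Big).
\end{align*}

We claim that this is nonnegative. The terms of $\sum_vH(z^v)$ are squares indexed by pairs $(v,e)$ of a sender and an edge. For each edge $\{u,w\}$, choose an endpoint $u$. To each $b\in\neigh_u$ assign the pair $(b,\{u,w\})$ if $b\in\neigh_w\cup\{w\}$, and the pair $(w,\{u,b\})$ otherwise. These are at least $\dmin$ distinct pairs, and each indexes a term equal to $(x_u-x_w)^2$. Moreover, an assigned pair $(v,e)$ determines the edge it came from. In the first case both ends of $e$ lie in $\neigh_v\cup\{v\}$, and the edge is $e$. In the second case only one end does, and the edge joins that end to $v$. No term is counted twice, which proves the claim.

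Now assume, as we may, that $\xave(0)=0$. By the claim, $\Exp[\Psi(x(t))]\ge\Psi(x(0))\ge\kappa N\sigma^2$. The states stay in the convex hull of their initial values, so bounded convergence gives $N(N+\kappa)\,\Exp[(x^*)^2]\ge\kappa N\sigma^2$. Since $\dmin\le N$, we have $N+\kappa\le N(2-q)^2/(4(1-q))$, and the result follows.
\end{proof}

\section{Conclusion}
Once the running extremes of the average are included in the potential, the maximal error bound of Fagnani and Frasca reduces to the equality of in-degrees and out-degrees. On connected $d$-regular undirected simple graphs, Theorem~\ref{th:main} and Proposition~\ref{prop:lower} also show that $\Exp[\beta(\infty)]$, $\Exp[\sup_t\beta(t)]$ and $\Exp[W^2]$ all have order $\sigma^2d/N$, with constants depending only on $q$.

\end{document}
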